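\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{1\{#1\}}

\title{Finding All Relevant Variables in Polynomial Time\\ from the Summands of Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable is relevant to a target if the two are dependent given some set of other variables. Finding all relevant variables is commonly held to require exhaustive search, unless the distribution is faithful or has similar properties. We show that for discrete data no such assumption is needed. We start from the correspondence between Shapley value summands and conditional independence, and prove that all summands of a variable vanish exactly when one symmetry holds for a pair of independent observations. This identifies all relevant variables of a data set with $N$ rows and $p$ predictors in $O(N^2p^2)$ operations, whereas any algorithm limited to conditional independence tests can be forced to make superpolynomially many tests. We also give a selection procedure with finite-sample guarantees, and a polynomial algorithm for unfaithful Bayesian networks of bounded treewidth with hidden variables. Finally, the Shapley importance of a variable in any discrete data set has a fully polynomial randomized approximation scheme, although it can be superpolynomially small and is \#P-hard to compute.
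\end{abstract}

\noindent\textbf{Keywords:} Feature Selection, Weak Relevance, Shapley Value, Conditional Independence, Bayesian Networks

\section{Introduction}

Feature selection is used both to build small predictive models and to learn which measurements carry information about an outcome. The second use is common in fields such as gene expression analysis. It asks for every variable that is strongly or weakly relevant in the sense of \citet{kohavi}, and is called the \emph{all-relevant} problem \citep{nilsson,kursa}. Relevance is defined through exponentially many conditioning sets. \citet{nilsson} showed that any one of these sets can be the only one to reveal a dependence, and concluded that the problem requires exhaustive search. The published polynomial algorithms we know of rest on assumptions that turn relevance into connectivity in a graph. Examples are faithfulness \citep{tsamardinos}, strict positivity with composition and weak transitivity \citep{nilsson}, and strictly positive binary or regular Gaussian distributions \citep{geiger}. In general, relevance differs from connectivity. If $T$ and $X$ are independent coins and $W=(T,X)$, then $X$ is irrelevant to $T$, yet the two are connected in every Bayesian network for the distribution \citep{geiger}. Methods that are correct without such assumptions search the conditioning sets, systematically or at random \citep{louppe,sutera18}.

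\citet{ma} observed that each summand of a variable's Shapley value corresponds to a conditional independence statement. They used this to read the summands off a faithful Bayesian network. We use the correspondence when there is no faithful network, and treat the all-relevant problem as the problem of finding the variables with non-zero Shapley value. At first this does not seem to help. Shapley explanations under an empirical distribution are \#P-hard \citep{broeck}. Sampling the summands \citep{castro} gives additive error, which becomes relative error only if non-zero values are bounded away from zero \citep{reshef}. To our knowledge, two questions have remained open. Is the all-relevant problem computationally hard, or is it hard only for algorithms that test one conditional independence at a time? Can the Shapley importance of a variable in an arbitrary data set be approximated to relative error in polynomial time? We give polynomial algorithms for both tasks, for all discrete data sets, and prove that conditional independence tests alone cannot match the first algorithm.

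Section 2 fixes the notation. Section 3 expresses all summands of a variable through pairs and quadruples of observations, derives the algorithms, and constructs examples that mark their limits. Section 4 collects the conclusions. The standard results that we use are stated in Appendices A and B.

\section{Notations and Definitions}

Variables are written in uppercase, their values in lowercase, and sets of variables in bold. The predictors are $\bV=\{V_1,\dots,V_p\}$, the target is $T$, and their joint distribution is $P$. Every variable has finitely many values, and the values of $T$ are ordered in some fixed way. We assume neither positivity nor faithfulness. Throughout, $X\in\bV$ is the predictor under study and $\bR=\bV-\{X\}$.

\begin{definition}
Relevance \citep{kohavi}. A set $\bS\subseteq\bR$ is a witness for $X$ if $X\not\perp T\mid\bS$. The variable $X$ is relevant if it has a witness, and irrelevant otherwise.
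\end{definition}

\begin{definition}
Shapley value and its summands \citep{shapley}. Let $m(\bS)$ measure how well $\bS$ predicts $T$. The summand of $X$ at $\bS\subseteq\bR$ is $\Delta(\bS)=m(\bS\cup\{X\})-m(\bS)$. The Shapley value of $X$ is
$$\phi_X=\sum_{\bS\subseteq\bR}w_{|\bS|}\,\Delta(\bS),\qquad
w_j=\frac{j!\,(p-1-j)!}{p!}=\int_0^1\theta^j(1-\theta)^{p-1-j}\,d\theta .$$
\end{definition}

The weight $w_{|\bS|}$ is the probability that $\bS$ is the set of predecessors of $X$ in a uniformly random order of $\bV$. We consider two choices of $m$.
\begin{itemize}
\item The \emph{log score} is the mutual information $m(\bS)=I(T;\bS)$, in nats. Then $\phi_X$ is the SAGE value of the Bayes classifier \citep{covert}, and the limiting impurity importance of totally randomized trees \citep{louppe,sutera21}.
\item The \emph{explained variance} is $m(\bS)=\mathrm{Var}(\E[T\mid\bS])$, for a target with rational values. Then $\phi_X$ is the Shapley effect \citep{owen}.
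\end{itemize}
Under the log score, $\Delta(\bS)=I(T;X\mid\bS)$ is non-negative, and is positive exactly when $\bS$ is a witness. This is the correspondence of \citet{ma}.

\begin{definition}
Tables and data sets. A weighted table lists the $M$ points of positive probability under $P$, with their rational probabilities written in binary. A data set is a list of $N$ rows, possibly with repetitions, and stands for its empirical distribution.
\end{definition}

A data set is thus a weighted table with $M\le N$. In running times, the values of each variable are assumed to be indexed by consecutive integers.

\begin{definition}
Contexts and agreement patterns. A context $s$ assigns values to the variables of a subset of $\bR$, called its domain. We view $s$ as a set of (variable, value) pairs. An observation matches $s$ if it takes these values. The agreement pattern $z\wedge z'$ of two observations is the largest context that both match.
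\end{definition}

We write $P(s,x,t)$ for the probability of matching $s$ with $X=x$ and $T=t$, and similarly for its marginals.

\section{Shapley Value Summands, Relevance, and Computation}

We first decide whether a Shapley value is zero, given a table, a sample, or a Bayesian network. We then approximate the value itself. The last subsection contains the lower bounds.

\subsection{Shapley Value Summands and Pairs of Observations}

Let $Z$ and $Z'$ be independent observations from $P$. Write $X,T$ for the coordinates of the first and $X',T'$ for those of the second.

\begin{definition}
Key and sign of a pair. If $T\ne T'$, the key of the pair is $\kappa=(c,a)$, where
$$c=Z\wedge Z',\qquad a=\big(X,\,X',\,\min(T,T'),\,\max(T,T')\big).$$
Its sign $\sigma$ is $+1$ if $T<T'$ and $-1$ if $T>T'$. A pair with $T=T'$ has no key. We put
$$\pi(\kappa)=\Pr[\text{key}=\kappa],\qquad \gamma(\kappa)=\E\big[\sigma\,\ind{\text{key}=\kappa}\big].$$
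\end{definition}

Signs of pairs within a fixed stratum are a classical measure of partial association \citep{davis}. Agreement sets of pairs of rows are a standard tool for functional dependencies in databases \citep{beeri}. The next theorem combines the two to handle all strata at once.

\begin{theorem}\label{pairs}
For every $P$, the following are equivalent:
(i) $X$ is irrelevant;
(ii) $\phi_X=0$ under the log score;
(iii) $\gamma(\kappa)=0$ for every key $\kappa$.
Moreover, if $(c,a)$ has the largest $|c|$ among the keys with $\gamma(c,a)\neq0$, then the domain of $c$ is a witness.
\end{theorem}

\begin{proof}
The weights are positive and the summands non-negative, so (i) and (ii) are equivalent. For $a=(x,x',t,t')$ with $t<t'$, let
$$D_a(s)=P(s,x,t)\,P(s,x',t')-P(s,x,t')\,P(s,x',t).$$
We have $X\perp T\mid\bS$ exactly when the matrix $(P(s,x,t))_{x,t}$ has rank at most one for every $s$ with domain $\bS$. This says that $D_a(s)=0$ for all these $s$ and all $a$.

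Both $Z$ and $Z'$ match $s$ exactly when $s\subseteq Z\wedge Z'$. Hence the two products in $D_a(s)$ are the probabilities of a key $(c,a)$ with $c\supseteq s$, together with sign $+1$ and sign $-1$ respectively. Therefore
\begin{equation}\label{mobius}
D_a(s)=\sum_{c\supseteq s}\gamma(c,a).
\end{equation}
If (iii) holds, every $D_a(s)$ vanishes and $X$ is irrelevant. Otherwise take $(c,a)$ as in the statement. By (\ref{mobius}), $D_a(c)=\gamma(c,a)\ne0$, so the domain of $c$ is a witness.
\end{proof}

\begin{corollary}\label{table}
Given a weighted table with $M$ points, all relevant variables, and a witness for each, can be found deterministically in $O(M^2p^2)$ arithmetic operations on numbers of polynomial length.
\end{corollary}

\begin{proof}
For each $X$, list the key, sign and probability of each of the at most $M^2$ ordered pairs of points that have a key. Group equal keys by radix sort and add the signed probabilities in each group. This computes $\gamma$ in $O(M^2p)$ operations. Apply Theorem~\ref{pairs}.
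\end{proof}

In words, $X$ is irrelevant exactly when exchanging $T$ and $T'$ leaves the joint law of $(Z\wedge Z',X,X',T,T')$ unchanged. This one symmetry is equivalent to the $2^{p-1}$ conditional independence statements taken together.

\subsection{Relevant Variables of a Population from a Sample}

Corollary~\ref{table} concerns the distribution that is given to the algorithm. In the setting of \citet{nilsson}, $P$ is unknown and we receive a sample. The symmetry can then be tested directly.

Split $2n$ independent observations into $n$ pairs. For a predictor $X$, let $n_\kappa$ be the number of pairs with key $\kappa$, and let $Y_\kappa$ be the sum of their signs. Given $\eta\in(0,1)$, put $L=\ln(2np/\eta)$, and
$$\text{select $X$ if }\ |Y_\kappa|>\sqrt{2n_\kappa L}\ \text{ for some key }\kappa .$$
With radix sort, this takes $O(np^2)$ operations for all predictors together. Let $\lambda_X$ be the maximum of $\gamma(\kappa)^2/\pi(\kappa)$ over keys with $\pi(\kappa)>0$, or zero if there are none. By Theorem~\ref{pairs}, $\lambda_X>0$ exactly when $X$ is relevant.

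To state the strength of a witness in familiar terms, let $\tau(s)$ be the total variation distance between $P(X,T\mid s)$ and $P(X\mid s)P(T\mid s)$. The \emph{strength} of $\bS$ is $\sum_sP(s)\tau(s)$, where $s$ ranges over contexts with domain $\bS$.

\begin{theorem}\label{sample}
For every $P$, with probability at least $1-\eta$, no irrelevant variable is selected and every $X$ with $n\lambda_X\ge25L$ is selected. If $P$ has at most $M$ points of positive probability and $X$ has a witness of strength at least $\varepsilon$, then $\lambda_X\ge\varepsilon^2/M^3$.
\end{theorem}

\begin{proof}
Suppose $X$ is irrelevant. Since $\gamma=0$, the signs are independent fair coins conditionally on the keys of all pairs. By Hoeffding's inequality, each observed key exceeds its threshold with probability at most $2e^{-L}=\eta/(np)$. At most $n$ keys are observed, so $X$ is selected with probability at most $\eta/p$.

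Suppose next that $n\lambda_X\geq25L$. Fix a maximizing key $\kappa$, abbreviate its values to $\gamma$ and $\pi$, and put $u=\sqrt{n\pi L}$. Then $n|\gamma|\ge5u$. Since $|\gamma|\le\pi$, we also have $n\pi\ge25L$, so $L\le u/5$ and $u\le n\pi/5$. Each of $n_\kappa$ and $Y_\kappa$ is a sum of $n$ independent terms in $[-1,1]$ of variance at most $\pi$. As $\sqrt2u+L\le2u$, Bernstein's inequality shows that, with probability at least $1-2e^{-L}\geq 1-\eta/p$,
$$n_\kappa\le n\pi+2u\le2n\pi\qquad\text{and}\qquad |Y_\kappa|\ge n|\gamma|-2u\ge3u .$$
The threshold is then at most $2u$, so $X$ is selected. A union bound over the predictors proves the first claim.

For the second claim, let $s$ be a context whose domain is the witness, with $P(s)>0$. We have
$$P(s)P(s,x,t)-P(s,x)P(s,t)=\sum_{x',t'}\big[P(s,x,t)P(s,x',t')-P(s,x,t')P(s,x',t)\big].$$
The bracket is antisymmetric in $t$ and $t'$. Summing absolute values over $x$ and $t$ therefore gives $P(s)^2\tau(s)\le\sum_a|D_a(s)|$. Let $K_s$ be the set of keys $(c,a)$ of positive probability with $c\supseteq s$. By (\ref{mobius}) and the definition of $\pi$,
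$$\sum_{\kappa\in K_s}|\gamma(\kappa)|\ge P(s)^2\tau(s),\qquad \sum_{\kappa\in K_s}\pi(\kappa)\le P(s)^2 .$$
The Cauchy--Schwarz inequality gives $\sum_{\kappa\in K_s}\gamma(\kappa)^2/\pi(\kappa)\ge(P(s)\tau(s))^2$. There are at most $M$ such contexts, and their sets $K_s$ are disjoint. A second use of Cauchy--Schwarz gives $\sum_\kappa\gamma(\kappa)^2/\pi(\kappa)\ge\varepsilon^2/M$. At most $M^2$ keys have positive probability, so $\lambda_X\geq\varepsilon^2/M^3$.
\end{proof}

With $\eta=n^{-2}$, the Borel--Cantelli lemma shows that the procedure is almost surely correct for all large $n$, for every $P$. Consistency alone could also be had by postponing an exhaustive search until $n\geq2^p$, so the substance of Theorem~\ref{sample} is the finite-sample guarantee. False selections are controlled at every $n$. The condition $n\ge25M^3\varepsilon^{-2}\ln(2np/\eta)$ is logarithmic in $p$ and does not involve the size of the witness. Some polynomial dependence on $M$ is unavoidable, even for testing a single conditional independence \citep{canonne}.

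\subsection{Relevant Variables in a Bayesian Network without Faithfulness}

A distribution with large support may still have a short description as a Bayesian network. For this case we replace each summand with a non-negative polynomial in $P$.

Encode the target as a vector $y(T)$. For the log score, $y(T)$ is the indicator vector of the value of $T$. For the explained variance, $y(T)=T$. Put
\begin{align*}
e(s,x)&=P(s)\,P(s,x)\,\big(\E[y(T)\mid s,x]-\E[y(T)\mid s]\big)\\
&=\E\big[\ind{Z\text{ and }Z'\text{ match }s}\,\ind{X=x}\,(y(T)-y(T'))\big],
\end{align*}
with $e(s,x)=0$ if $P(s,x)=0$. Let $Q(\bS)=\sum_{s,x}\|e(s,x)\|^2$, where $s$ ranges over contexts with domain $\bS$. For the log score, $Q(\bS)>0$ exactly when $\bS$ is a witness. For one fixed $\bS$, polynomials of this kind appear in the tests of \citet{canonne}. Here we sum them over all $\bS$.

Take four independent observations, indexed by superscripts. Let $\bA\subseteq\bR$ be the set of variables on which all four agree, and let
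$$h=\ind{X^1=X^3}\,\big\langle y(T^1)-y(T^2),\;y(T^3)-y(T^4)\big\rangle .$$
In $\|e(s,x)\|^2=\langle e(s,x),e(s,x)\rangle$, express the first factor through observations 1 and 2, and the second through observations 3 and 4. Summing over $s$ and $x$ gives
\begin{equation}\label{four}
Q(\bS)=\E\big[h\,\ind{\bS\subseteq\bA}\big].
\end{equation}

\begin{theorem}\label{network}
Let $P$ be the marginal on $\bV\cup\{T\}$ of a Bayesian network with rational tables, at most $q$ values per variable, and any number of hidden variables.
\begin{enumerate}
\item[(a)] Given a tree decomposition of width $\omega$ of the moral graph, all relevant variables can be found in time $q^{4(\omega+1)}$ times a polynomial in the input size.
\item[(b)] Without a bound on the width, deciding whether $X$ is relevant is $\mathrm{coC_{=}P}$-complete, and in particular NP-hard. This holds even with $q=3$, no hidden variables, and at most two parents per variable.
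\end{enumerate}
\end{theorem}

\begin{proof}
Use the log score. By (\ref{four}), $X$ is relevant exactly when the number
\begin{equation}\label{total}
\sum_{\bS\subseteq\bR}Q(\bS)=\E\Big[h\prod_{V\in\bR}\big(1+\ind{V^1=V^2=V^3=V^4}\big)\Big]
\end{equation}
is non-zero.

(a) Merge the four copies of each variable into one variable with at most $q^4$ values. The merged variables form a Bayesian network on the same graph. The function $h$ is a function of the merged $X$ times a function of the merged $T$, so every factor in (\ref{total}) involves a single merged variable. Theorem~\ref{junction} evaluates (\ref{total}) exactly in the stated time.

(b) After clearing denominators, (\ref{total}) is a sum of polynomial-time computable integers over all quadruples of configurations. This places the problem in $\mathrm{coC_{=}P}$.

For hardness, take a Boolean circuit whose gates have one or two inputs. Let $T$ be a fair bit. Each input of the circuit becomes a child of $T$ that is blank if $T=0$ and a fresh fair bit if $T=1$. Each gate becomes a variable that is blank if a parent is blank, and otherwise computes the gate. Finally, $X$ is a fresh fair bit if the output gate is blank, and otherwise copies it. Every variable in $\bR$ determines $T$, so no non-empty set is a witness. The empty set is a witness exactly when the fraction of accepted inputs differs from $1/2$. Apply Theorem~\ref{hard}(a).
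\end{proof}

Running copies of a model side by side to evaluate a sum of powers is a known device for comparing probabilistic automata \citep{cortes}. Part (a) covers latent class models and hidden Markov models with arbitrary parameters, including those in which dependences cancel. Part (b) contrasts with the faithful case, where relevance can be read off the graph \citep{tsamardinos,ma}.

\subsection{Shapley Value of Variables in a Data Set}

On a data set, $Q(\bS)$ is within a polynomial factor of the summand $\Delta(\bS)$. We use it to sample the non-zero summands, however rare they are.

\begin{theorem}\label{fpras}
For both the log score and the explained variance, there is a randomized algorithm with the following guarantee. Given a data set, a predictor $X$, and $\varepsilon,\eta\in(0,1)$, it returns $\hat\phi$ such that
$$\Pr\big[\,|\hat\phi-\phi_X|\le\varepsilon\phi_X\,\big]\ge1-\eta .$$
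Its running time is polynomial in the input size, $1/\varepsilon$ and $\ln(1/\eta)$.
\end{theorem}

\begin{proof}
We first show that for every $\bS$,
\begin{equation}\label{sandwich}
Q(\bS)\le\Delta(\bS)\le N^3Q(\bS).
\end{equation}
Every non-zero probability lies in $[1/N,1]$. Terms below with a zero denominator also have a zero numerator, and are omitted. For the explained variance, (\ref{sandwich}) follows from
$$\Delta(\bS)=\sum_{s,x}P(s,x)\big(\E[T\mid s,x]-\E[T\mid s]\big)^2=\sum_{s,x}\frac{e(s,x)^2}{P(s)^2P(s,x)} .$$
For the log score, the $t$-th coordinate of $e(s,x)$ is
$$e_t(s,x)=P(s)^2\big(P(x,t\mid s)-P(x\mid s)P(t\mid s)\big).$$
The summand is the $P(s)$-weighted sum of the divergences $\mathrm{KL}\big(P(X,T\mid s)\,\|\,P(X\mid s)P(T\mid s)\big)$. Theorem~\ref{kl} gives
$$\sum_{s,x,t}\frac{e_t(s,x)^2}{P(s)^3}\le\Delta(\bS)\le\sum_{s,x,t}\frac{e_t(s,x)^2}{P(s)P(s,x)P(s,t)},$$
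and (\ref{sandwich}) follows again.

Next, for disjoint $\bI,\bO\subseteq\bR$, let
$$F(\bI,\bO)=\sum_{\bI\subseteq\bS\subseteq\bR-\bO}w_{|\bS|}\,Q(\bS).$$
Suppose $\bI\subseteq\bA$, and put $r=|\bO\cup(\bR-\bA)|$. The total weight of the sets $\bS$ with $\bI\subseteq\bS\subseteq\bA-\bO$ is the probability that, in a random order, all of $\bI$ precedes $X$ and $r$ other specified variables follow it. Hence (\ref{four}) gives
\begin{equation}\label{closed}
F(\bI,\bO)=\E\left[h\,\ind{\bI\subseteq\bA}\,\frac{|\bI|!\;r!}{(|\bI|+r+1)!}\right].
\end{equation}
This is an average over $N^4$ quadruples of rows, so it can be computed exactly in polynomial time.

Let $F_0=F(\emptyset,\emptyset)$. If $F_0=0$, then $\phi_X=0$ by (\ref{sandwich}), and we return $0$. Otherwise we draw a random set as follows. Start from $\bI=\bO=\emptyset$ and visit the variables $V\in\bR$ in turn. Add $V$ to $\bI$ with probability $F(\bI\cup\{V\},\bO)/F(\bI,\bO)$, and to $\bO$ otherwise. These are valid probabilities, because $Q\geq0$ and
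$$F(\bI,\bO)=F(\bI\cup\{V\},\bO)+F(\bI,\bO\cup\{V\}).$$
The probabilities telescope, so the final $\bI$ equals $\bS$ with probability $w_{|\bS|}Q(\bS)/F_0$.

For the drawn set, compute $U=\Delta(\bS)/Q(\bS)$ from the data. By (\ref{sandwich}), $U\in[1,N^3]$, and the sets that are never drawn have $\Delta(\bS)=0$. Thus $\E U=\phi_X/F_0\ge1$. By the Chernoff bound, the mean of $O(N^3\varepsilon^{-2}\ln(2/\eta))$ independent copies of $U$ has relative error at most $\varepsilon/2$ with probability at least $1-\eta/2$. We return $F_0$ times this mean.

It remains to account for finite precision. Under the log score, $N^4Q(\bS)$ is a positive integer for every drawn set. Logarithms with polynomially many bits therefore give $U$ to within $\varepsilon/2\le(\varepsilon/2)\,\E U$. Each random choice can be simulated with polynomially many fair bits, with total failure probability at most $\eta/2$.
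\end{proof}

The step from counting to sampling is the usual one \citep{jerrum}. What makes it available here is the closed form (\ref{closed}) together with the comparison (\ref{sandwich}). \citet{ma} suggested that a known faithful network could guide the sampling of summands. Theorem~\ref{fpras} obtains such a guide from the data alone.

\subsection{Implications for Test-Based Selection and Exact Computation}

Call an algorithm \emph{test-based} if it accesses the data only by asking whether $\mathbf{B}\perp\mathbf{C}\mid\mathbf{K}$, for disjoint subsets of $\bV\cup\{T\}$ of its choice with $\mathbf{B},\mathbf{C}$ non-empty. It receives exact yes or no answers. The next two theorems show that such algorithms need a quasi-polynomial number of tests, and that this many suffice. The first uses a standard halving argument; see, for example, \citet{kushilevitz}.

\begin{theorem}\label{small}
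If $P$ has $M$ points of positive probability, every relevant variable has a witness of size at most $2\log_2M-2$.
\end{theorem}

\begin{proof}
Choose $a=(x,x',t,t')$ such that $D_a$ is not identically zero. Then $x\ne x'$, and the family $\mathcal F=\{c:\gamma(c,a)\neq0\}$ is non-empty by (\ref{mobius}). Let $M_{xt}$ count the points with $X=x$ and $T=t$. Counting the pairs that can produce $a$, we get
$$|\mathcal F|\le M_{xt}M_{x't'}+M_{xt'}M_{x't}\le(M_{xt}+M_{xt'})(M_{x't'}+M_{x't})\le M^2/4 .$$
While the family has more than one member, choose a (variable, value) pair contained in some members but not in all. Keep either the members that contain it or those that do not, whichever are fewer. After at most $\log_2|\mathcal F|$ steps, one member $c^*$ remains. Let $s^+$ consist of the chosen pairs that lie in $c^*$, and $s^-$ of the others. Then $c^*$ is the only member of $\mathcal F$ that contains $s^+$ and avoids $s^-$. By inclusion and exclusion,
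$$0\neq\gamma(c^*,a)=\sum_{b\subseteq s^-}(-1)^{|b|}\sum_{c\supseteq s^+\cup b}\gamma(c,a).$$
Some inner sum is therefore non-zero. For this $b$, the set $s^+\cup b$ lies inside a context, so it is itself a context, and $D_a(s^+\cup b)\ne0$ by (\ref{mobius}). Its domain is a witness of size at most $\log_2(M^2/4)$.
\end{proof}

\begin{theorem}\label{tests}
Let $k\ge2$ and $\ell=\lfloor\log_2k\rfloor$. Consider data sets with $k+1$ predictors, at most $12k$ rows, and at most seven values per variable. A test-based algorithm that decides the relevance of $X$ with probability at least $2/3$ on each of them needs, in the worst case, at least
$$\frac13\binom{k}{2\ell}=k^{(2-o(1))\log_2k}$$
tests. Conversely, $k^{(2+o(1))\log_2k}$ tests suffice.
\end{theorem}

\begin{proof}
For the upper bound, test every set of the size allowed by Theorem~\ref{small}.

For the lower bound we construct a family of examples. Let $T,X\in\{-1,1\}$, and let $\bR=\{W_1,\dots,W_k\}$ have values in $\{0,\dots,6\}$. A \emph{$T$-block} $(v,t)$ consists of two rows with $\bR=v$ and $T=t$, one for each value of $X$. An \emph{$X$-block} $(v,x)$ consists of two rows with $\bR=v$ and $X=x$, one for each value of $T$.

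The data set $\mathcal D_0$ has $8k$ rows. For each $i\le k$, it contains:
\begin{itemize}
\item the $T$-block $(v,1)$, where $v$ is $4$ in position $i$ and $3$ elsewhere;
\item a copy of the $T$-block $((3,\dots,3),-1)$;
\item the two $X$-blocks defined in the same way, with $6$ and $5$ in place of $4$ and $3$.
\end{itemize}
For a set $\bS^*\subseteq\bR$ of size $2\ell$, split it into halves $\bS_1$ and $\bS_2$. The data set $\mathcal D(\bS^*)$ adds the following $4\cdot2^\ell\le4k$ rows to $\mathcal D_0$:
\begin{itemize}
\item for each $\bJ\subseteq\bS_1$, the $T$-block $(v,(-1)^{|\bJ|})$, where $v$ is $1$ on $\bJ$ and $0$ elsewhere;
\item for each $\bJ\subseteq\bS_2$, the $X$-block $(v,(-1)^{|\bJ|})$, where $v$ is $0$ on $\bS^*-\bJ$ and $2$ elsewhere.
\end{itemize}

We first find the witnesses. Let $\Sigma_T(s)$ and $\Sigma_X(s)$ be the sums of $T$ and of $X$ over the rows that match $s$. The product $TX$ sums to zero in every block, and two binary variables are independent exactly when they are uncorrelated. So $T$ and $X$ are dependent given $s$ exactly when $\Sigma_T(s)\Sigma_X(s)\ne0$.

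Only $T$-blocks contribute to $\Sigma_T$, and only $X$-blocks to $\Sigma_X$. On $\bR$, the two kinds of blocks share no value except $0$. A dependence therefore requires $s$ to be zero on its whole domain $\bS$. Rows of $\mathcal D_0$ match such an $s$ only if $\bS=\emptyset$, and then their contributions cancel. Hence $X$ is irrelevant in $\mathcal D_0$. In $\mathcal D(\bS^*)$,
\begin{align*}
\Sigma_T(s)&=2\sum_{\bJ\subseteq\bS_1-\bS}(-1)^{|\bJ|}=2\cdot\ind{\bS_1\subseteq\bS},\\
\Sigma_X(s)&=2\cdot\ind{\bS\subseteq\bS^*}\sum_{\bJ\subseteq\bS_2-\bS}(-1)^{|\bJ|}=2\cdot\ind{\bS_2\subseteq\bS\subseteq\bS^*}.
\end{align*}
So $\bS^*$ is the only witness.

We now show that, in all these data sets, every pair of variables other than $\{T,X\}$ is dependent given every set $\mathbf K$. Condition on the value $3$ for each $W$ in $\mathbf K$, and on the value $1$ for $T$ and $X$ if they are in $\mathbf K$. For the pair $\{W_i,W_j\}$, the events $W_i=4$ and $W_j=4$ both have positive conditional probability, but they never occur together. For $\{W_i,T\}$, the same is true of $W_i=4$ and $T=-1$. The pair $\{W_i,X\}$ is symmetric, with $5$ and $6$ in place of $3$ and $4$.

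A statement $\mathbf{B}\perp\mathbf{C}\mid\mathbf K$ implies $B\perp C\mid\mathbf K$ for all $B\in\mathbf B$ and $C\in\mathbf C$. Thus every test that is not of the form $X\perp T\mid\bS$ is answered negatively in all these data sets. The only test that distinguishes $\mathcal D_0$ from $\mathcal D(\bS^*)$ is $X\perp T\mid\bS^*$. When run on $\mathcal D_0$, a correct algorithm must therefore make each of these $\binom{k}{2\ell}$ tests with probability at least $1/3$.
\end{proof}

Corollary~\ref{table} solves the same instances in $O(k^4)$ operations. Our result is thus consistent with \citet{nilsson}: a superpolynomial search is needed when the data are seen only through independence tests, even if tests on all sets of variables are allowed. The example also shows why Theorem~\ref{fpras} needs its own sampler. In $\mathcal D(\bS^*)$ the only non-zero summand has weight $w_{2\ell}=k^{-(2-o(1))\log_2k}$. With polynomially many random orders, the usual estimate of $\phi_X$ is zero with probability tending to one.

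Our last theorem shows that Theorem~\ref{fpras} cannot be made exact, and cannot be extended from data sets to weighted tables, under the usual complexity assumptions. Part (a) uses interpolation in the manner of \citet{broeck}.

\begin{theorem}\label{limits}
For the explained variance, even when all variables are binary:
\begin{enumerate}
\item[(a)] computing $\phi_X$ exactly for a data set is \#P-hard;
\item[(b)] approximating $\phi_X$ within any polynomial factor for a weighted table is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a graph with vertex set $\bW=\{W_1,\dots,W_k\}$ and edge set $E$, and integers $H\geq1$ and $d\geq0$. The predictors are $X$, the variables in $\bW$, and $d$ exact copies of $X$. Include two rows with $\bW=0$ and $(X,T)=(1,1),(-1,-1)$. For each edge and each $(x,t)\in\{-1,1\}^2$, include $H$ copies of the row in which $\bW$ is the indicator vector of the edge and $(X,T)=(x,t)$. Then $N=2+4H|E|$.

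If $\bS$ contains a copy of $X$, then $\Delta(\bS)=0$. Otherwise, let $j$ be the number of edges that $\bS$ does not cover. A context with a non-zero value is matched only by edge rows, among which $X$ and $T$ are independent. The zero context has probability $(2+4jH)/N$. In it, $X$ is uniform and the conditional mean of $T$ given $X$ is $X/(1+2jH)$. So $N\Delta(\bS)=2/(1+2jH)$, and
\begin{equation}\label{cover}
N\phi_X=\sum_{j=0}^{|E|}\frac{2\alpha_j}{1+2jH},
\end{equation}
where $\alpha_j$ is the total weight of the sets $\bS\subseteq\bW$ that leave $j$ edges uncovered.

(a) Evaluate (\ref{cover}) for $H=1,\dots,|E|+1$. Up to scaling of its rows, the coefficient matrix is the Cauchy matrix with entries $1/(j+\frac1{2H})$, which is invertible. We thus obtain
$$\alpha_0=\int_0^1(1-\theta)^d\,C(\theta)\,d\theta,\qquad C(\theta)=\sum_{\text{vertex covers }\bS}\theta^{|\bS|}(1-\theta)^{k-|\bS|}.$$
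These integrals for $d=0,\dots,k$ determine the polynomial $C$ through a non-singular linear system, since $C$ has degree at most $k$. The number of vertex covers is $2^kC(1/2)$. Apply Theorem~\ref{hard}(b).

(b) Take a graph and a bound $b\le k$ from Theorem~\ref{hard}(c). Put $d=k^2$ and $H=p!\,k^k$, where $p=k+d+1$. The weighted table has polynomial size. For $i<k$, we have $w_{i+1}/w_i=(i+1)/(p-1-i)\le1/k$. If there is a cover of size $b$, then $N\phi_X\ge2w_b$. If every cover has size at least $b+\beta k$, then (\ref{cover}) and $w_b\ge 1/p!$ give
$$N\phi_X\le2^{k+1}k^{-\beta k}w_b+1/H\le2^{k+2}k^{-\beta k}w_b .$$
The ratio between the two cases is at least $k^{\beta k}/2^{k+1}$, which outgrows every polynomial in $k$.
\end{proof}

\section{Discussion and Conclusion}

We used the correspondence between Shapley value summands and conditional independence to determine the complexity of the all-relevant problem for discrete variables. The main findings are the following.
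\begin{itemize}
\item All summands of a variable vanish exactly when one symmetry holds for a pair of observations.
\item All relevant variables can be found in polynomial time from any table, and from any Bayesian network of bounded treewidth. For unrestricted networks the problem is $\mathrm{coC_{=}P}$-complete.
\item From a sample, variables with a witness of strength $\varepsilon$ can be found with control of false selections. The sample size is polynomial in $1/\varepsilon$ and the support size, and logarithmic in the number of predictors.
\item Algorithms limited to conditional independence tests need $p^{(2\pm o(1))\log_2p}$ tests on data sets with $O(p)$ rows.
\item Shapley importance in a data set can be approximated to any relative error in polynomial time.
\end{itemize}

These results do not cover continuous variables. The support size in Theorem~\ref{sample} can be exponential in $p$, and then our sample bound is exponential too. The running time in Theorem~\ref{fpras} is a polynomial of high degree, and we make no claim about its practical speed. Several questions remain. Can relevance be decided in time subquadratic in the number of rows? What is the optimal exponent of $M$ in Theorem~\ref{sample}? Can the algorithm of Theorem~\ref{fpras} be made deterministic?

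\appendix

\section*{Appendix A: Probability Inequalities}

\begin{theorem}\label{conc}
Let $Y$ be a sum of $n$ independent random variables, and let $L>0$ \citep{boucheron,mitzenmacher}.
\begin{itemize}
\item Hoeffding: if the terms are fair signs, then $\Pr[|Y|>\sqrt{2nL}]\le2e^{-L}$.
\item Bernstein: if the terms lie in $[-1,1]$ and $\mathrm{Var}(Y)\le v$, then $\Pr[Y-\E Y>\sqrt{2vL}+L]\le e^{-L}$.
\item Chernoff: if the terms lie in $[0,B]$ and $0<\varepsilon<1$, then $\Pr[|Y-\E Y|>\varepsilon\,\E Y]\le2e^{-\varepsilon^2\E Y/(3B)}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{kl}
For probability vectors $\mu,\nu$ such that $\mu_i=0$ whenever $\nu_i=0$,
$$\sum_i(\mu_i-\nu_i)^2\le\mathrm{KL}(\mu\,\|\,\nu)\le\sum_{i:\,\nu_i>0}\frac{(\mu_i-\nu_i)^2}{\nu_i}.$$
\end{theorem}

The upper bound follows from $\ln z\le z-1$. The lower bound follows from Pinsker's inequality $\mathrm{KL}(\mu\|\nu)\ge\frac12\|\mu-\nu\|_1^2$ \citep{boucheron}, because the entries of $\mu-\nu$ sum to zero and so $\|\mu-\nu\|_\infty\le\frac12\|\mu-\nu\|_1$.

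\section*{Appendix B: Inference and Computational Complexity}

\begin{theorem}\label{junction}
Consider a Bayesian network with rational tables and at most $q$ values per variable, given with a tree decomposition of width $\omega$ of its moral graph. The expectation of a product of rational-valued functions of single variables can be computed exactly in time $q^{\omega+1}$ times a polynomial in the input size \citep{lauritzen}.
\end{theorem}

The algorithm is sum-product variable elimination, which does not require the factors to be non-negative.

A GapP function of an input $z$ is a sum of polynomial-time computable integers $g(z,u)$ over all strings $u$ of a fixed polynomial length. The class $\mathrm{coC_{=}P}$ consists of the problems of deciding whether a GapP function is non-zero. It contains NP \citep{fenner}.

\begin{theorem}\label{hard}
The following hardness results hold.
\begin{enumerate}
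\item[(a)] Deciding whether a Boolean circuit accepts a fraction of its inputs other than $1/2$ is $\mathrm{coC_{=}P}$-complete \citep{fenner}.
\item[(b)] Counting the vertex covers of a graph is \#P-hard \citep{provan}.
\item[(c)] There is a constant $\beta\in(0,1)$ such that, given a graph on $k$ vertices and an integer $b\le k$, it is NP-hard to distinguish whether there is a vertex cover of size $b$ or every vertex cover has size at least $b+\beta k$. This is a standard consequence of the PCP theorem \citep{arora}.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Arora et al.(1998)]{arora}
S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Beeri et al.(1984)]{beeri}
C. Beeri, M. Dowd, R. Fagin, and R. Statman. On the structure of Armstrong relations for functional dependencies. \emph{Journal of the ACM}, 31(1), 1984.

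\bibitem[Boucheron et al.(2013)]{boucheron}
S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Canonne et al.(2018)]{canonne}
C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In \emph{STOC}, 2018.

\bibitem[Castro et al.(2009)]{castro}
J. Castro, D. G\'omez, and J. Tejada. Polynomial calculation of the Shapley value based on sampling. \emph{Computers and Operations Research}, 36(5), 2009.

\bibitem[Cortes et al.(2007)]{cortes}
C. Cortes, M. Mohri, and A. Rastogi. $L_p$ distance and equivalence of probabilistic automata. \emph{International Journal of Foundations of Computer Science}, 18(4), 2007.

\bibitem[Covert et al.(2020)]{covert}
I. Covert, S. Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. In \emph{NeurIPS}, 2020.

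\bibitem[Davis(1967)]{davis}
J. A. Davis. A partial coefficient for Goodman and Kruskal's gamma. \emph{Journal of the American Statistical Association}, 62, 1967.

\bibitem[Fenner et al.(1994)]{fenner}
S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. \emph{Journal of Computer and System Sciences}, 48(1), 1994.

\bibitem[Geiger and Heckerman(1990)]{geiger}
D. Geiger and D. Heckerman. Separable and transitive graphoids. In \emph{UAI}, 1990. arXiv:1304.1145.

\bibitem[Jerrum et al.(1986)]{jerrum}
M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.

\bibitem[Kohavi and John(1997)]{kohavi}
R. Kohavi and G. John. Wrappers for feature subset selection. \emph{Artificial Intelligence}, 97, 1997.

\bibitem[Kursa and Rudnicki(2010)]{kursa}
M. Kursa and W. Rudnicki. Feature selection with the Boruta package. \emph{Journal of Statistical Software}, 36(11), 2010.

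\bibitem[Kushilevitz et al.(1996)]{kushilevitz}
E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. \emph{Journal of Combinatorial Theory, Series A}, 73, 1996.

\bibitem[Lauritzen and Spiegelhalter(1988)]{lauritzen}
S. Lauritzen and D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. \emph{Journal of the Royal Statistical Society, Series B}, 50(2), 1988.

\bibitem[Louppe et al.(2013)]{louppe}
G. Louppe, L. Wehenkel, A. Sutera, and P. Geurts. Understanding variable importances in forests of randomized trees. In \emph{NIPS}, 2013.

\bibitem[Ma and Tourani(2020)]{ma}
S. Ma and R. Tourani. Predictive and causal implications of using Shapley value for model interpretation. In \emph{KDD Workshop on Causal Discovery}, 2020.

\bibitem[Mitzenmacher and Upfal(2017)]{mitzenmacher}
M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, second edition, 2017.

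\bibitem[Nilsson et al.(2007)]{nilsson}
R. Nilsson, J. M. Pe\~na, J. Bj\"orkegren, and J. Tegn\'er. Consistent feature selection for pattern recognition in polynomial time. \emph{Journal of Machine Learning Research}, 8:589--612, 2007.

\bibitem[Owen and Prieur(2017)]{owen}
A. Owen and C. Prieur. On Shapley value for measuring importance of dependent inputs. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 5(1), 2017.

\bibitem[Provan and Ball(1983)]{provan}
J. S. Provan and M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM Journal on Computing}, 12(4), 1983.

\bibitem[Reshef et al.(2020)]{reshef}
A. Reshef, B. Kimelfeld, and E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. In \emph{PODS}, 2020. arXiv:1912.12610.

\bibitem[Shapley(1953)]{shapley}
L. S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

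\bibitem[Sutera et al.(2018)]{sutera18}
A. Sutera, C. Ch\^atel, G. Louppe, L. Wehenkel, and P. Geurts. Random subspace with trees for feature selection under memory constraints. In \emph{AISTATS}, 2018.

\bibitem[Sutera et al.(2021)]{sutera21}
A. Sutera, G. Louppe, V. A. Huynh-Thu, L. Wehenkel, and P. Geurts. From global to local MDI variable importances for random forests and when they are Shapley values. In \emph{NeurIPS}, 2021.

\bibitem[Tsamardinos and Aliferis(2003)]{tsamardinos}
I. Tsamardinos and C. Aliferis. Towards principled feature selection: relevancy, filters and wrappers. In \emph{AISTATS}, 2003.

\bibitem[Van den Broeck et al.(2022)]{broeck}
G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. \emph{Journal of Artificial Intelligence Research}, 74, 2022.

\end{thebibliography}

\end{document}
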